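# Iterations, Precomputation and Memory in Real-Time Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time conic optimization is the repeated solution of a conic program whose constraint offset depends on a $d$-dimensional parameter, such as a measured state. From a cold start, the proportional-integral projected gradient method (PIPG) reaches accuracy $\epsilon$ with $O(T)$ products with the constraint matrix. Here $T=1/\epsilon$ for smooth convex objectives and $T=1/\sqrt\epsilon$ for smooth strongly convex ones. We ask how much preparation is needed to do better in the worst case. We assume that solutions and multipliers are bounded on a ball twice as large as the parameter ball, that the number of variables is large, and that the matrix is available online only through products. For fixed $d$ and small $\epsilon$, every deterministic or randomized solver that uses fewer than a small constant times $T$ online products needs $\Omega(T\epsilon^{-d/2})$ offline products. The same order of offline products suffices to remove the online products altogether. If offline access to the matrix is unrestricted instead, such a solver with $k$ online products must store $\Omega(\epsilon^{-d/2}/(k+1))$ bits per variable, which is tight up to a logarithm for bounded $k$. Both lower bounds follow from a strong direct product theorem for linear systems.

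## 1 Introduction

A real-time conic solver faces a family of problems

$$
\begin{array}{ll}\underset{z}{\text{minimize}} & f(z)\\ \text{subject to} & Hz-g-E\theta\in\mathbb K,\quad z\in\mathbb D.\end{array}\tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is smooth and convex, $\mathbb D\subset\mathbb R^n$ is a closed convex set, and $\mathbb K\subset\mathbb R^m$ is a closed convex cone. The data $H$, $g$, $E$ are fixed at design time. Only $\theta\in\mathbb R^d$ arrives at run time. In model predictive control, $\theta$ describes the current state.

Let $V(\theta)$ be the optimal value. The goal is an *$(\epsilon,\delta)$-solution*, that is, a point $z\in\mathbb D$ with

$$
f(z)\le V(\theta)+\epsilon,\qquad \operatorname{dist}(Hz-g-E\theta,\mathbb K)\le\delta .
$$

PIPG [Yu et al., 2022] was designed for such problems on limited hardware. It factorizes nothing and uses $H$ only through matrix-vector products. Its error after $k$ iterations is $O(1/k)$ for convex $f$ and $O(1/k^2)$ for strongly convex $f$. These orders are optimal for deterministic first-order methods that meet a problem for the first time [Ouyang and Xu, 2021].

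A real-time solver, however, can prepare. It can tabulate solutions [Bemporad and Filippi, 2006], refine a coarse table by a few iterations [Zeilinger et al., 2011], learn a warm start [Sambharya et al., 2024], recycle subspaces [Parks et al., 2006], or store a preconditioner. Lower bounds for a single problem cover none of these. As far as we know, it has remained open how much precomputation or memory is needed to improve on cold-started PIPG.

We answer this question for precomputation, and up to a factor $O((k+1)\log(1/\delta))$ for memory. We work under the normalization in Assumption 1, where $\gamma$ bounds the norm of $E$, with tolerances $\delta\le\epsilon\le\gamma/512$. Let $T=1/\delta$ for convex $f$ and $T=1/\sqrt\delta$ for strongly convex $f$. The lower bounds are worst-case bounds for large $n$, and concern solvers whose online access to $H$ is through products.

1. With $O\big(T(81\gamma/\epsilon)^{d/2}\big)$ offline products, PIPG builds a table from which every instance is solved with no online product.
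2. A solver that learns about $H$ only through products needs either $\Omega(T)$ of them online or $\Omega\big(T(\gamma/512\epsilon)^{d/2}\big)$ of them offline.
3. A solver with unrestricted offline access to $H$ and $k$ online products needs either $k+1=\Omega(T)$ or $\Omega\big((\gamma/512\epsilon)^{d/2}/(k+1)\big)$ stored bits per variable.

By items 1 and 2, no mixture of offline and online products achieves a better order of accuracy than the better of the two pure strategies. The two tolerances also play different roles. The constraint tolerance sets the cost of one solve, and the objective tolerance sets the number of solves. Table 1 gives an overview.

**Table 1.** Worst-case resources for $\delta=\epsilon\to0$, with $d$, $\gamma$ and the smoothness constant fixed and $n$ large.

| Resource | $f$ convex | $f$ strongly convex | Source |
|---|---|---|---|
| Online products, no preparation | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1/2})$ | known |
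| Offline products needed for $k+1\le T/1088$ | $\Theta(\epsilon^{-(d+2)/2})$ | $\Theta(\epsilon^{-(d+1)/2})$ | this work |
| Alternatively, bits per variable needed for $k+1\le T/1088$ | $\Omega(\epsilon^{-d/2}/(k+1))$ | same | this work |
| Bits per variable sufficient for $k=0$ | $O(\epsilon^{-d/2}\log(1/\epsilon))$ | same | this work |

Section 2 defines the computational model and discusses earlier work. Section 3 states the results, Section 4 interprets them for optimal control, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries and related work

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The projection onto $\mathbb D$ is $\pi_{\mathbb D}$, and $\mathbb K^\circ$ is the polar cone of $\mathbb K$. Recall that

$$
\operatorname{dist}(b,\mathbb K)=\max\{\langle w,b\rangle: w\in\mathbb K^\circ,\ \|w\|\le1\}.\tag{2}
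$$

We measure constraint violation by this distance, whereas Yu et al. [2022] use half its square. The Lagrangian of (1) is $L_\theta(z,w)=f(z)+\langle Hz-g-E\theta,w\rangle$ on $\mathbb D\times\mathbb K^\circ$.

By volume comparison, a ball of radius $R$ in $\mathbb R^d$ has an $\eta$-net with at most $(1+2R/\eta)^d$ points. The unit ball contains at least $\eta^{-d}$ points at pairwise distance at least $\eta$.

A *product* is one evaluation of $Hz$ or $H^\top w$, at an adaptively chosen vector.

**Definition 1.** An *$(M,S,k)$-solver* has three stages.

1. It inspects $H$ in full and writes a string of $M$ bits. Nothing else survives this stage.
2. It reads the string, makes at most $S$ products, and keeps their results exactly.
3. It receives $\theta$ with $\|\theta\|\le1$, makes at most $k$ further products, and returns a point.

Every stage knows all problem data other than $H$ and $\theta$, may perform arbitrary measurable computations, and may use a shared random seed. The solver is *$(\epsilon,\delta)$-accurate* on a class of problems if, for each problem and each $\|\theta\|\le1$, it returns an $(\epsilon,\delta)$-solution with probability at least $1/2$.

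Gradients and projections are free in this model. So are step-size rules, momentum and restarts. The $M$ bits can hold a table, an approximate factorization or the weights of a neural network.

### 2.2 Related work

#### 2.2.1 Proportional-integral projected gradient method

Algorithm 1 is PIPG for a single problem with constraint $Hz-g\in\mathbb K$. For a $\lambda$-smooth and $\mu$-strongly convex $f$, with $\mu\in\{0,1\}$ and $\|H\|^2\le2$, we use

$$
(\beta^j,\eta^j)=\begin{cases}(1,\ 1),&\mu=0,\\ \big(\tfrac{j+1}{4},\ j+2\lambda\big),&\mu=1,\end{cases}\qquad \alpha^j=\frac1{\lambda+2\beta^j}.\tag{3}
$$

> **Algorithm 1** (PIPG). **Input:** $J$, $z^1\in\mathbb D$, $v^1=0$.
>
> For $j=1,\dots,J$:
> 1. $w^{j+1}=\pi_{\mathbb K^\circ}[v^j+\beta^j(Hz^j-g)]$
> 2. $z^{j+1}=\pi_{\mathbb D}[z^j-\alpha^j(\nabla f(z^j)+H^\top w^{j+1})]$
> 3. $v^{j+1}=w^{j+1}+\beta^jH(z^{j+1}-z^j)$
>
> **Output:** $\bar z=\sum_j\eta^jz^{j+1}/\sum_j\eta^j$.

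It makes at most $2J+1$ products. It is closely related to the primal-dual hybrid gradient method [Chambolle and Pock, 2016], for which Malitsky [2017] proved feasibility rates under equality constraints. Under additional regularity, such methods converge linearly near a solution [Ding et al., 2026]. Those rates depend on the instance, whereas we study guarantees that are uniform over a class.

#### 2.2.2 Explicit solutions

Bemporad and Filippi [2006] and Jones and Morari [2010] approximate parametric convex programs by interpolating stored solutions. For one parameter, Giesen et al. [2012] show that approximate solution paths have $\Theta(\epsilon^{-1/2})$ pieces in the worst case. The exponent $d/2$ goes back to the polytope approximations of Dudley [1974] and Bronshtein and Ivanov [1975], and our table uses their sampling idea. These works count pieces or solves. They do not decide whether different solves can share their work.

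#### 2.2.3 Lower bounds

Lower bounds for one linear system or one constrained problem appear in Nemirovsky [1992] and Ouyang and Xu [2021]. Braverman et al. [2020], Chewi et al. [2023] and Dereziński et al. [2026] treat randomized matrix-vector algorithms. Madden et al. [2020] and Kamijima et al. [2026] bound the tracking error of first-order methods for drifting objectives. Marsden et al. [2022] restrict working memory, which is unlimited here.

Deriving a space bound from a direct product theorem by guessing the stored bits is a standard step in complexity theory; see Klauck et al. [2007]. Our contribution is such a theorem for linear systems, and its embedding into (1).

## 3 The cost of improving on PIPG

Fix $\mu\in\{0,1\}$, $\lambda\ge1$, $\gamma\in(0,1]$ and $d\ge1$, and put

$$T=\delta^{-1/(1+\mu)}.$$

**Assumption 1.**

1. The function $f$ is $\mu$-strongly convex and $\lambda$-smooth. The set $\mathbb D$ and the cone $\mathbb K$ are closed and convex.
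2. $\|H\|\le1$ and $\|E\|\le\gamma$.
3. The data include a point $z^0\in\mathbb D$ with the following property. For every $\|\theta\|\le2$, $L_\theta$ has a saddle point $(z^\star(\theta),w^\star(\theta))$ with $\|z^\star(\theta)-z^0\|\le1$ and $\|w^\star(\theta)\|\le1$.

The unit bounds fix the scales of the variable, the objective and the constraints. When $\mu=1$, the bound on $z^\star(\theta)$ follows from the others if $z^0$ minimizes $f$ over $\mathbb D$.

To build a table, we let the optimization choose its own sample parameters. For a center $c\in\mathbb R^d$, consider

$$
\begin{array}{ll}\underset{z,\theta}{\text{minimize}}&F_c(z,\theta):=f(z)+\frac\gamma2\|\theta-c\|^2\\ \text{subject to}&Hz-g-E\theta\in\mathbb K,\quad z\in\mathbb D,\quad\|\theta\|\le2,\end{array}\tag{4}
$$

and let $F_c^\star$ be its optimal value. This is again a conic program.

> **Algorithm 2** (Tabulated PIPG).
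>
> **Offline.** Take a $\sqrt{\epsilon/\gamma}$-net $\{c_i\}$ of the ball of radius 4, with at most $(81\gamma/\epsilon)^{d/2}$ points. For each $i$, apply Algorithm 1 to (4) with $c=c_i$, in the variables $(z,\sqrt\gamma\,\theta)$. Start from $(z^0,0)$ and use $J=\lceil40\lambda T\rceil$. Store the resulting pair $(z_i,\theta_i)$.
>
> **Online.** Given $\theta$, minimize $\sum_i\nu_if(z_i)$ subject to $\nu\ge0$, $\sum_i\nu_i=1$ and $\sum_i\nu_i\theta_i=\theta$. Return $\sum_i\nu_iz_i$.

The online linear program does not involve $H$. The following proposition says what it requires of the table.

**Proposition 1.** *Let Assumption 1 hold and $0<\delta\le\epsilon\le\gamma$. Suppose that, for every $i$, $z_i\in\mathbb D$ and*

$$
F_{c_i}(z_i,\theta_i)\le F_{c_i}^\star+\tfrac\delta4,\qquad\operatorname{dist}(Hz_i-g-E\theta_i,\mathbb K)\le\tfrac\delta4.\tag{5}
$$

*Then, for every $\|\theta\|\le1$, the online program is feasible and returns an $(\epsilon,\delta)$-solution.*

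*Proof.* The proof is in Appendix A.

This gives three solvers, each of which uses a single resource.

**Theorem 1.** *Let $0<\delta\le\epsilon\le\gamma$. On problems with $n$ variables that satisfy Assumption 1, there are deterministic $(\epsilon,\delta)$-accurate solvers with each of the following budgets:*

1. *$M=S=0$ and $k\le23\lambda T$;*
2. *$M=k=0$ and $S\le83\lambda T\,(81\gamma/\epsilon)^{d/2}$;*
3. *$S=k=0$ and $M\le(n+d)\lceil\log_2(73/\delta)\rceil\,(81\gamma/\epsilon)^{d/2}$.*

*Proof.* The proof is in Appendix B.

Algorithm 2 solves every table entry from scratch, although all entries share one matrix. One might hope to save work by multiplying superpositions of iterates from different entries. For some matrices this works. If $H$ is block bidiagonal with known block positions, many right-hand sides can be pipelined through the same products.

The next theorem shows that there are matrices for which sharing saves at most a constant factor. Below that budget, even the probability of success is exponentially small.

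**Theorem 2** (Strong direct product). *Let $\rho\in(0,1)$, and let the integers $t\ge N\ge1$ and $r$ satisfy*

$$t(1-\rho^2)\le N/16,\qquad r\ge2^{15}t^3/N^2 .$$

*Let $U$ be a Haar-distributed orthogonal $r\times r$ matrix, and let $B$ consist of the first $N$ columns of $I_r$. Consider a deterministic procedure that makes at most $t-N$ products with $U$ or $U^\top$ and returns pairs $(\xi_i,y_i)\in\mathbb R^r\times\mathbb R^N$, $i=1,\dots,N$. Call index $i$ solved if*

$$
\|y_i-e_i\|\le\tfrac14,\qquad\|(I-\rho U)\xi_i-By_i\|\le\tfrac14\sqrt{1-\rho^2}.\tag{6}
$$

*Then at least $N/4$ indices are solved with probability at most $\exp(-2^{-14}rN^2/t)$.*

*Proof.* The proof is in Appendix C.

The proof follows an $N$-column matrix that records the unexplored part of the $N$ solutions. Each product changes this matrix by rank one. Apart from chance alignments, a product lowers an associated potential by at most $1-\rho^2$, however large $N$ is.

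We then place $N$ such systems inside one family (1), so that the parameter selects the system to be solved. This gives the main result. Let

$$N_0=\big\lceil(\gamma/512\epsilon)^{d/2}\big\rceil .$$

**Theorem 3.** *Let $0<\delta\le\epsilon\le\gamma/512$. Let $N$ and $n$ be integers with $1\le N\le N_0$ and $n\ge2d+N^2T^3$. Suppose that an $(M,S,k)$-solver is $(\epsilon,\delta)$-accurate on the problems with $n$ variables that satisfy Assumption 1. Then*

$$
k+1+\frac SN\ \ge\ \frac T{544}\qquad\text{or}\qquad M\Big(k+1+\frac SN\Big)\ \ge\ 2^{-15}\,nN .\tag{7}
$$

*This remains true if the class is restricted to $\mathbb K=\{0\}$, polyhedral $\mathbb D$, and $f$ equal to a linear function plus $\frac\mu2\|z\|^2$.*

*Proof.* The proof is in Appendix D.

Taking $N=N_0$ with $M=0$ gives item 2 of the introduction, and with $S=0$ it gives item 3. For $M=0$, the upper and lower bounds combine into one rate.

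**Corollary 1.** *Let $\gamma=1$ and $S,k\ge1$. Let $\epsilon^\star$ be the infimum of those $\epsilon\le1$ for which some $(0,S,k)$-solver is $(\epsilon,\epsilon)$-accurate under Assumption 1 for all $n$, with $\epsilon^\star=1$ if there is none. Up to factors that depend only on $\lambda$, and not on $d$,*

$$
\epsilon^\star\asymp\begin{cases}\min\{k^{-1},\ S^{-2/(d+2)}\},&\mu=0,\\ \min\{k^{-2},\ S^{-2/(d+1)}\},&\mu=1.\end{cases}
$$

*Proof.* The proof is in Appendix D.

**Remark 1.** For $d=1$, $\mu=1$ and fixed $\gamma$, an $\epsilon$-accurate solution path costs $\Theta(1/\epsilon)$ products, while one point on it costs $\Theta(1/\sqrt\epsilon)$. In the worst case, continuation along the path saves at most a constant factor over the independent solves of Algorithm 2.

**Remark 2.** Theorem 2 also limits preconditioning. Suppose that, for every orthogonal $U$, some $M$ bits allow each system $(I-\rho U)\xi=e_i$ to be solved to the residual in (6) with $k$ products. Suppose also that $(k+1)(1-\rho^2)\le1/16$ and $r\ge2^{15}(k+1)^3$. Take $N=\lfloor2^{-15}r/(k+1)^3\rfloor$ and $t=N(k+1)$. A union bound over the $2^M$ strings gives $M=\Omega(r^2/(k+1)^4)$. For fixed $\rho$, this is proportional to the number of entries of a dense inverse.

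**Remark 3.** Some condition on $n$ is necessary in Theorem 3, because $n$ products reveal $H$. For smaller $n$, the theorem still applies with a smaller $N$. We have not optimized the numerical constants.

## 4 Applications to constrained optimal control

### 4.1 Constrained optimal control

Consider the problem

$$
\begin{array}{ll}\text{minimize}&\frac12\sum_{j=0}^{\tau-1}\big(\|x_{j+1}-\hat x_{j+1}\|_Q^2+\|u_j-\hat u_j\|_R^2\big)\\ \text{subject to}&x_{j+1}=Ax_j+B_uu_j,\quad x_{j+1}\in\mathbb X,\quad u_j\in\mathbb U,\quad0\le j<\tau,\end{array}\tag{8}
$$

where $Q$ and $R$ are positive definite, and $\mathbb X$ and $\mathbb U$ are closed and convex. Input-rate limits and linear path constraints may be added.

Let the initial state $x_0$ be an affine function of $\theta$. It enters only the offset of the first dynamics equation, so (8) has the form (1). A product with $H$ evaluates the linear part of the constraint residuals along a trajectory, and a product with $H^\top$ evaluates its adjoint. Theorem 1 applies whenever the scaled problem satisfies Assumption 1.

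The hard instances of Theorem 3 with $\mu=1$ are themselves of the form (8). Take $\tau=1$, $A=I$, $B_u=-H$, $x_0=E\theta$, $\mathbb X=\{0\}$, $\mathbb U=\mathbb D$, $R=I$ and $\hat u_0=-\nabla f(0)$. The task is to steer a large plant to the origin under polyhedral input constraints.

The lower bounds therefore concern large models that are evaluated online as operators. They do not cover small plants, or solvers that read the entries of $H$ online, as factorization-based interior point methods do.

### 4.2 Receding-horizon operation

A controller solves (8) at successive sampling times and may reuse everything it has computed. The following corollary bounds the benefit of such reuse over arbitrary state sequences.

**Corollary 2.** *Let $0<\delta\le\epsilon\le\gamma/512$, $N=\min\{q,N_0\}$ and $n\ge2d+N^2T^3$. Consider a procedure that accesses $H$ only through products and receives $q\ge1$ parameters in the unit ball. Suppose that, on every problem with $n$ variables satisfying Assumption 1, each of its $q$ outputs is an $(\epsilon,\delta)$-solution with probability at least $1/2$. Then its worst-case total number of products is at least*

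$$(T/544-1)\min\{q,N_0\},$$

*even if all parameters are announced in advance. Conversely, $83\lambda T\min\{q,(81\gamma/\epsilon)^{d/2}\}$ products suffice, even if the parameters arrive one at a time.*

*Proof.* The proof is in Appendix D.

For small $\delta$ and runs of up to $N_0$ samples, cold-started PIPG thus has the optimal order of worst-case cost per sample.

## 5 Conclusions

For large parametric conic programs under Assumption 1, we have determined the trade-off between offline and online matrix-vector products. One of two strategies always has the optimal order: run PIPG from a cold start, or use it to tabulate the whole family. Unrestricted offline computation does not remove the difficulty. At small tolerances, a substantial saving in online products still requires a number of bits per variable that is exponential in $d$.

Two questions remain. Our memory bounds differ by a factor of order $(k+1)\log(1/\delta)$ for fixed $d$, and we do not know which is closer to the truth. Also, our hard instances use a dense matrix and a polyhedron with about $2N$ inequalities. Sparse matrices or box constraints may allow a better trade-off.

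## Appendix A. Proof of Proposition 1

Let $z\in\mathbb D$, $\|\theta\|\le2$ and $\theta'\in\mathbb R^d$. The saddle-point property gives $V(\theta)\le L_\theta(z,w^\star(\theta))$. With (2), this yields

$$
V(\theta)\le f(z)+\operatorname{dist}(Hz-g-E\theta',\mathbb K)+\langle E^\top w^\star(\theta),\theta'-\theta\rangle.\tag{A.1}
$$

Taking $z=z^\star(\theta')$ shows that $V$ is $\gamma$-Lipschitz on the ball of radius 2. In particular, (4) has a minimizer of the form $(z^\star(\theta),\theta)$.

Fix $\|\theta\|\le1$. By linear programming duality, the online program has value $\sup_ph(p)$, where

$$h(p)=\min_i\{f(z_i)+\langle p,\theta-\theta_i\rangle\}.$$

The value is $+\infty$ if the program is infeasible. We show that $h\le V(\theta)+\epsilon$ everywhere.

First let $\|p\|\le2\gamma$. Let $\theta_p$ minimize $V-\langle p,\cdot\rangle$ over the ball of radius 2. Since $\|\theta_p+p/\gamma\|\le4$, some center satisfies $c_i=\theta_p+p/\gamma+e$ with $\|e\|^2\le\epsilon/\gamma$. By (5),

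$$
f(z_i)+\tfrac\gamma2\|\theta_i-c_i\|^2\le V(\theta_p)+\tfrac\gamma2\|\theta_p-c_i\|^2+\tfrac\delta4 .
$$

With $\Delta=\theta_i-\theta_p$, we have

$$
\tfrac\gamma2\big(\|\theta_i-c_i\|^2-\|\theta_p-c_i\|^2\big)=\tfrac\gamma2\|\Delta\|^2-\gamma\langle e,\Delta\rangle-\langle p,\Delta\rangle\ge-\tfrac\epsilon2-\langle p,\Delta\rangle .
$$

Combining these two relations with the definition of $\theta_p$ gives

$$
h(p)\le V(\theta')+\langle p,\theta-\theta'\rangle+\tfrac\epsilon2+\tfrac\delta4\qquad\text{for all }\|\theta'\|\le2.\tag{A.2}
$$

The choice $\theta'=\theta$ proves $h(p)\le V(\theta)+\epsilon$ for $\|p\|\le2\gamma$.

Next let $\|p\|=2\gamma$, and choose $\theta'=\theta+p/\|p\|$ in (A.2). Then

$$h(p)\le V(\theta)-\gamma+\tfrac\epsilon2+\tfrac\delta4\le V(\theta)-\tfrac\delta4 .$$

The point $p_0=-E^\top w^\star(\theta)$ has norm at most $\gamma$. By (A.1) and (5), it satisfies $h(p_0)\ge V(\theta)-\delta/4$. So the concave function $h$ is at most $h(p_0)$ on the sphere of radius $2\gamma$. By concavity along rays from $p_0$, the same holds outside that sphere.

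Hence $\sup h\le V(\theta)+\epsilon$, and the program is feasible. Convexity of $\mathbb D$, of $f$ and of $\operatorname{dist}(\cdot,\mathbb K)$ shows that its output is an $(\epsilon,\delta)$-solution. ∎

## Appendix B. Proof of Theorem 1

We use the one-step inequality of PIPG, with a nonnegative term dropped from its left side. Its proof in the cited paper does not use the existence of a saddle point.

**Lemma 1** [Yu et al., 2022, Lemma 1]. *Let $f$ be $\mu$-strongly convex and $\lambda$-smooth, and let $L(z,w)=f(z)+\langle Hz-g,w\rangle$. If $\beta^j>0$ and $\alpha^j(\lambda+\sigma\beta^j)=1$ with $\sigma\ge\|H\|^2$, then for all $z\in\mathbb D$ and $w\in\mathbb K^\circ$,*

$$
L(z^{j+1},w)-L(z,w^{j+1})\le\Big(\frac1{2\alpha^j}-\frac\mu2\Big)\|z^j-z\|^2-\frac{\|z^{j+1}-z\|^2}{2\alpha^j}+\frac{\|v^j-w\|^2-\|v^{j+1}-w\|^2}{2\beta^j}.
$$

The following consequence is routine.

**Lemma 2.** *Let $\|H\|^2\le2$, and let $z^\star$ be a feasible point with $\|z^1-z^\star\|^2\le5$. With the parameters (3), the output of Algorithm 1 satisfies*

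$$f(\bar z)-f(z^\star)+2\operatorname{dist}(H\bar z-g,\mathbb K)\le(10\lambda/J)^{1+\mu}.$$

*Proof.* Apply Lemma 1 with $\sigma=2$, $z=z^\star$ and $\|w\|\le2$. Feasibility gives $L(z^\star,w^{j+1})\le f(z^\star)$.

If $\mu=0$, summation gives

$$\textstyle\sum_j\big(L(z^{j+1},w)-f(z^\star)\big)\le\frac52(\lambda+2)+2\le10\lambda .$$

If $\mu=1$, extend (3) to $j=0$ and put

$$\Psi^j=\frac{\|z^j-z^\star\|^2}{2\alpha^{j-1}}+\frac{\|v^j-w\|^2}{2\beta^{j-1}}.$$

We have $\eta^j(1/\alpha^j-1)=\eta^{j-1}/\alpha^{j-1}$ and $\eta^j/\beta^j\le\eta^{j-1}/\beta^{j-1}$. Therefore

$$\eta^j\big(L(z^{j+1},w)-f(z^\star)\big)\le\eta^{j-1}\Psi^j-\eta^j\Psi^{j+1}.$$

The sum over $j$ is at most $2\lambda\Psi^1\le2\lambda\big(\frac54(1+2\lambda)+8\big)\le24\lambda^2$, while $\sum_j\eta^j\ge J^2/2$.

In both cases, divide by $\sum_j\eta^j$, apply Jensen's inequality, and maximize over $w$ using (2). ∎

*Item 1.* Run Algorithm 1 on (1) from $z^0$ with $J=\lceil10\lambda T\rceil$. Lemma 2 gives

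$$f(\bar z)+2\operatorname{dist}(H\bar z-g-E\theta,\mathbb K)\le V(\theta)+\delta .$$

Together with (A.1) for $\theta'=\theta$, this bounds both the distance and $f(\bar z)-V(\theta)$ by $\delta$. The number of products is at most $2J+1\le23\lambda T$.

*Item 2.* In the variables $(z,\sqrt\gamma\,\theta)$, the objective of (4) is $\mu$-strongly convex and $\lambda$-smooth. The constraint matrix $[H,\ -E/\sqrt\gamma]$ has squared norm at most $1+\gamma\le2$. Some minimizer lies within squared distance $1+4\gamma\le5$ of the starting point. Write $\delta_i=\operatorname{dist}(Hz_i-g-E\theta_i,\mathbb K)$. Lemma 2 and (A.1) give

$$
F_{c_i}(z_i,\theta_i)+2\delta_i\le F^\star_{c_i}+\tfrac\delta4,\qquad F_{c_i}(z_i,\theta_i)+\delta_i\ge F_{c_i}^\star .
$$

So (5) holds and Proposition 1 applies. Each center costs at most $2\lceil40\lambda T\rceil+1\le83\lambda T$ products.

*Item 3.* Fix a $(\delta/12)$-net of the ball of radius 3 about $(z^0,0)$ in $\mathbb R^{n+d}$, with at most $(73/\delta)^{n+d}$ points. For each center $c_i$, the first stage finds an exact minimizer $(z^\star(\theta),\theta)$ of (4), which lies in this ball. It stores the index of a nearest net point.

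The last stage minimizes $F_{c_i}$ over the points of $\mathbb D\times\mathbb R^d$ within $\delta/12$ of that net point. This does not involve $H$. The result has objective value at most $F^\star_{c_i}$ and lies within $\delta/6$ of the exact minimizer. Its violation is thus at most $\sqrt2\,\delta/6\le\delta/4$. So (5) holds again. ∎

## Appendix C. Proof of Theorem 2

**Step 1: normalizing the products.** Append the $N$ products $U\xi_i$ to the procedure, and pad it to exactly $t$ products. We may assume that after $j$ products it knows orthonormal vectors $v_1,\dots,v_j$ and their images $u_l=Uv_l$, and that the next product has one of two forms:

- *forward:* it chooses a unit vector $v\perp v_1,\dots,v_j$ and receives $u=Uv$;
- *backward:* it chooses a unit vector $u\perp u_1,\dots,u_j$ and receives $v=U^\top u$.

Indeed, the component of a query in the known span has a known image and can be subtracted. If nothing remains, we substitute any admissible query. At the end, every $\xi_i$ lies in the span of $v_1,\dots,v_t$.

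Given the past, a forward response is uniform on the unit sphere of $\{u_1,\dots,u_j\}^\perp$. This follows from Haar invariance, because $U$ and $OU$ produce the same past whenever the orthogonal matrix $O$ fixes $u_1,\dots,u_j$. Symmetrically, a backward response is uniform on the unit sphere of $\{v_1,\dots,v_j\}^\perp$. This conditioning is standard; see Lu [2021].

**Step 2: the unexplored part.** Define

$$
U_j=\sum_{l\le j}u_lv_l^\top,\quad P_j=I-\sum_{l\le j}v_lv_l^\top,\quad R_j=(I-\rho U_j)^{-1},\quad\Theta_j=P_jR_jB .
$$

Thus $\Theta_0=B$. This construction is modeled on the characteristic function of a partial isometry [Sz.-Nagy and Foias, 1970]. We need two bounds:

$$
\sqrt{1-\rho^2}\,\|P_jR_jb\|\le\|b\|\quad\text{for all }b,\tag{C.1}
$$

$$
\|P_jR_jb\|\le\|b\|\quad\text{if }b\perp u_1,\dots,u_j.\tag{C.2}
$$

To prove them, let $x=R_jb$. Then $x=b+\rho U_jx$ and $\|x\|^2=\|P_jx\|^2+\|U_jx\|^2$. The Cauchy–Schwarz inequality gives

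$$\sqrt{1-\rho^2}\,\|P_jx\|+\rho\|U_jx\|\le\|x\|\le\|b\|+\rho\|U_jx\|,$$

which proves (C.1). If $b\perp u_1,\dots,u_j$, then $\|x\|^2=\|b\|^2+\rho^2\|U_jx\|^2$, which proves (C.2).

Now let $(v,u)=(v_{j+1},u_{j+1})$ and $u'=P_jR_ju$. By (C.2), $\|u'\|\le1$. The identity $R_{j+1}=R_j+\rho R_juv^\top R_{j+1}$, together with $v^\top P_j=v^\top$, gives

$$(I-\rho u'v^\top)P_jR_{j+1}B=\Theta_j .$$

Since $P_{j+1}=(I-vv^\top)P_j$, we obtain

$$
\Theta_{j+1}=\Lambda\Theta_j,\qquad\Lambda=(I-vv^\top)(I-\rho u'v^\top)^{-1}.
$$

The map $\Lambda$ is the identity on $v^\perp$, and

$$
\Lambda v=\frac{\rho\,(u'-cv)}{1-\rho c},\qquad c=\langle v,u'\rangle.\tag{C.3}
$$

**Step 3: one product contracts only slightly.** Let $\mathcal Z$ be the span of the columns of $B$, the vectors $u_l,v_l$ with $l\le j$, and the vector chosen at step $j+1$. This subspace is determined before the response arrives, and $\dim\mathcal Z\le3t$. It is invariant under $P_j$ and $R_j$, so it contains the range of $\Theta_j$. Both $P_j$ and $R_j$ are the identity on $\mathcal Z^\perp$.

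Let $\omega=\omega_{j+1}$ be the norm of the projection of the response onto $\mathcal Z$. We claim that

$$
\|\Lambda x\|^2\ge(\rho^2-4\omega)\|x\|^2\qquad\text{for all }x\in\mathcal Z.\tag{C.4}
$$

This is trivial if $\omega>1/4$, so assume $\omega\le1/4$.

*Forward product.* Here $v\in\mathcal Z$. Split $u=u_{\mathcal Z}+u_\perp$ along $\mathcal Z\oplus\mathcal Z^\perp$. Both parts are orthogonal to $u_1,\dots,u_j$, and $u'=u_\perp+P_jR_ju_{\mathcal Z}$. The last term lies in $\mathcal Z$ and has norm at most $\omega$ by (C.2). Hence $|c|\le\omega$, and

$$\Lambda v=\frac{\rho(u_\perp+b)}{1-\rho c}\quad\text{for some }b\in\mathcal Z\text{ with }\|b\|\le\omega .$$

Write $x=x_0+av$ with $x_0\in\mathcal Z\cap v^\perp$. Then

$$
\|\Lambda x\|^2\ge\|x_0\|^2-\frac{2|a|\,\|x_0\|\,\omega}{1-\omega}+a^2\rho^2\frac{1-\omega^2}{(1+\omega)^2}\ge\big(\rho^2(1-2\omega)-2\omega\big)\|x\|^2,
$$

which implies (C.4).

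*Backward product.* Here $u'\in\mathcal Z$, so $|c|\le\omega$ and $\|\Lambda v\|\le4/3$ by (C.3). Since $\Lambda v\perp v$, we have $\|\Lambda v-v\|\le5/3$. For $x\in\mathcal Z$,

$$\|\Lambda x-x\|=|\langle v,x\rangle|\,\|\Lambda v-v\|\le2\omega\|x\| .$$

So $\|\Lambda x\|^2\ge(1-4\omega)\|x\|^2$, which implies (C.4).

**Step 4: the contraction acts in only one direction.** For an $r\times N$ matrix with singular values $\sigma_1,\dots,\sigma_N$, let

$$\Phi(\Theta)=\sum_{i=1}^N\min\{\sigma_i^2,1\}.$$

On $\mathcal Z$, the quadratic form $\|\Lambda x\|^2-\|x\|^2$ vanishes on the subspace $\mathcal Z\cap v^\perp$, which has codimension at most one. So the form has at most one negative eigenvalue. By (C.4), there are a unit vector $e$ and a number $0\le\ell\le\min\{1,\,1-\rho^2+4\omega\}$ such that

$$\|\Lambda x\|^2\ge\|x\|^2-\ell\langle e,x\rangle^2=\|Wx\|^2\quad\text{on }\mathcal Z,\qquad W=(I-\ell ee^\top)^{1/2}.$$

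Thus each singular value of $\Theta_{j+1}$ is at least the corresponding one of $W\Theta_j$.

Use the singular value decomposition to choose $C$ with $\|C\|\le1$, $\|\Theta_jC\|\le1$ and $\|\Theta_jC\|_F^2=\Phi(\Theta_j)$. The singular values of $W\Theta_jC$ are at most 1, and at most those of $W\Theta_j$. Therefore

$$
\Phi(\Theta_{j+1})\ge\|W\Theta_jC\|_F^2=\Phi(\Theta_j)-\ell\,\|(\Theta_jC)^\top e\|^2\ge\Phi(\Theta_j)-\ell .
$$

Summing over all products, and using $\Phi(\Theta_0)=N$, we get

$$
\Phi(\Theta_t)\ge N-t(1-\rho^2)-4\sum_{j=1}^t\omega_j.\tag{C.5}
$$

**Step 5: solved indices lower the potential.** We have $U\xi_i=U_t\xi_i$ and $P_t\xi_i=0$. Hence

$$P_tR_t\big((I-\rho U)\xi_i-By_i\big)=-\Theta_ty_i .$$

If $i$ is solved, then (C.1) and (6) give $\|\Theta_ty_i\|\le1/4$.

Let $G$ be $\Theta_t^\top\Theta_t$ with its eigenvalues truncated at 1. Then $0\preceq G\preceq I$, $G\preceq\Theta_t^\top\Theta_t$ and $\operatorname{tr}G=\Phi(\Theta_t)$. For a solved index,

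$$\sqrt{G_{ii}}\le\|G^{1/2}y_i\|+\|y_i-e_i\|\le\tfrac12 .$$

If at least $N/4$ indices are solved, it follows that $\Phi(\Theta_t)\le N-3N/16$. Since $t(1-\rho^2)\le N/16$, inequality (C.5) forces $\sum_j\omega_j\ge N/32$. By the Cauchy–Schwarz inequality,

$$
\sum_{j=1}^t\omega_j^2\ge2^{-10}N^2/t.\tag{C.6}
$$

**Step 6: event (C.6) is unlikely.** Given the past, the $j$th response is uniform on the unit sphere of a subspace of dimension $r'\ge r-t\ge r/2$. The orthogonal complement of this subspace lies in the corresponding $\mathcal Z$. So $\omega_j$ is distributed as the norm of the first $D\le3t$ coordinates of a uniform unit vector in $\mathbb R^{r'}$.

Multiplying $\omega_j^2$ by an independent $\chi^2_{r'}$ variable gives a $\chi^2_D$ variable. Jensen's inequality then yields

$$
\mathbb E\big[e^{r\omega_j^2/8}\mid\text{past}\big]\le\mathbb E\,e^{\chi_D^2/4}=2^{D/2}\le e^{2t}.
$$

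By iterated conditioning and Markov's inequality, (C.6) has probability at most $\exp(2t^2-2^{-13}rN^2/t)$. The assumption on $r$ gives $2t^2\le2^{-14}rN^2/t$, which completes the proof. ∎

## Appendix D. Proofs of Theorem 3 and its corollaries

Put $\kappa=T/34$. If $\kappa\le16$, the first alternative in (7) holds trivially. So assume $\kappa>16$, and set

$$
\rho=\sqrt{1-1/\kappa},\qquad a=12\delta\sqrt\kappa,\qquad\zeta=\delta T,\qquad r=n-d-1-N .
$$

Thus $\zeta=1$ if $\mu=0$, and $\zeta=\sqrt\delta$ if $\mu=1$. We also have

$$
\frac1{1-\rho}\le2\kappa,\qquad a\le\frac\zeta{10},\qquad r\ge\frac n2\ge2^{11}N^2\kappa^3.\tag{D.1}
$$

Let $U$ and $B$ be as in Theorem 2, and let $X=(I-\rho U)^{-1}B$. Call $U$ *typical* if $\|X\|^2\le2\kappa$.

**Lemma 3.** *The matrix $U$ is typical with probability at least $7/8$.*

*Proof.* Let $Y=X-B=\rho UX$. Since $Y^\top Y=\rho^2X^\top X$,

$$(1-\rho^2)X^\top X=I+B^\top Y+Y^\top B .$$

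It therefore suffices that $\|B^\top Y\|_F\le1/2$.

For fixed unit vectors $b$ and $e$, we have $\mathbb E\langle e,U^jb\rangle^2\le j/r$ for all $j\ge1$. This is trivial for $j>r$. Otherwise, make forward products at $b,Ub,\dots,U^{j-1}b$, normalized as in Step 1 of Appendix C. The $j$ responses form a uniformly random orthonormal frame whose span contains the unit vector $U^jb$. The squared projection of $e$ onto this span has mean $j/r$.

Since $Y=\sum_{j\ge1}\rho^jU^jB$, the Cauchy–Schwarz inequality and (D.1) give

$$
\mathbb E\|B^\top Y\|_F\le\frac N{\sqrt r}\sum_{j\ge1}\rho^j\sqrt j\le\frac{N}{\sqrt r\,(1-\rho)^{3/2}}\le\frac1{16}.
$$

Markov's inequality finishes the proof. ∎

**The hard family.** Choose $\theta_1,\dots,\theta_N$ in the unit ball with $\|\theta_i-\theta_j\|^2\ge512\epsilon/\gamma$ for $i\ne j$. This is possible because $N\le N_0$. Define the $\frac14$-Lipschitz affine functions

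$$
\ell_j(x)=\tfrac14\langle\theta_j,x\rangle-\tfrac\gamma{32}\|\theta_j\|^2,\qquad\text{so that}\qquad\ell_j(\tfrac\gamma4\theta)=\tfrac\gamma{32}\big(\|\theta\|^2-\|\theta-\theta_j\|^2\big).
$$

The variable is $z=(x,s,y,\xi)\in\mathbb R^d\times\mathbb R\times\mathbb R^N\times\mathbb R^r$. Let

$$
f(z)=s+\tfrac\mu2\|z\|^2,\qquad z^0=(0,16\epsilon,0,0),
$$

$$
\mathbb D=\Big\{z:\ y\ge0,\ \ \textstyle\sum_jy_j\le a,\ \ s\ge\ell_j(x)+16\epsilon\,(1-y_j/a)\ \text{ for all }j\Big\}.
$$

Take $\mathbb K=\{0\}$ and $g=0$, and define $H$ and $E$ by

$$
Hz-E\theta=\Big(x-\tfrac\gamma4\theta,\ \ \tfrac13\big((I-\rho U)\xi-By\big)\Big).
$$

Only $H$ depends on $U$. Each product with $H$ or $H^\top$ can be simulated by one product with $U$ or $U^\top$.

**Lemma 4.** *If $U$ is typical, this family satisfies Assumption 1. Moreover, if $(x,s,y,\xi)$ is an $(\epsilon,\delta)$-solution at $\theta_i$, then the pair $(\xi/a,\,y/a)$ satisfies (6) for index $i$.*

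*Proof.* Items 1 and 2 of Assumption 1 and the inclusion $z^0\in\mathbb D$ are immediate.

Fix $\|\theta\|\le2$. The problem is a feasible linear or convex quadratic program that is bounded below. So it has a saddle point, which we write as $\big((x,s,y,\xi),(w_1,w_2)\big)$. Feasibility gives $\xi=Xy$ and

$$
\|x\|\le\tfrac12,\qquad\|y\|\le a\le\tfrac\zeta{10},\qquad\|\xi\|\le a\sqrt{2\kappa}\le17\delta\kappa=\tfrac\zeta2.\tag{D.2}
$$

We have $|\ell_j(x)|\le5/32$ and $16\epsilon\le1/32$. The function $\varphi(s)=s+\mu s^2/2$ is increasing for $s>-1$, so $s$ takes the least value that $\mathbb D$ allows. Hence $|s|\le1/4$ and $|s-16\epsilon|\le1/4$. With (D.2), this gives $\|z^\star(\theta)-z^0\|\le1$.

The point $z^\star(\theta)$ minimizes the Lagrangian over $\mathbb D$. Since $\mathbb D$ does not constrain $\xi$, we have $\mu\xi+\frac13(I-\rho U)^\top w_2=0$. Therefore

$$\|w_2\|\le6\mu\kappa\|\xi\|\le3\mu\kappa\zeta\le\tfrac3{34}.$$

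For every $b\in\mathbb R^d$, the direction $(b,\|b\|/4,0,0)$ is feasible for $\mathbb D$. Hence

$$\langle\mu x+w_1,b\rangle+\tfrac14(1+\mu s)\|b\|\ge0 ,$$

and so $\|w_1\|\le\frac12+\frac5{16}$. Thus $\|(w_1,w_2)\|\le1$, which proves item 3.

For the second claim, let $x_i=\gamma\theta_i/4$ and $s_i=\ell_i(x_i)\ge0$. The separation of the parameters gives $\ell_j(x_i)+16\epsilon\le s_i$ for $j\ne i$. So $(x_i,s_i,ae_i,aXe_i)$ is feasible at $\theta_i$. By (D.2),

$$V(\theta_i)\le\varphi(s_i)+\tfrac\mu2\|x_i\|^2+\tfrac\delta4 .$$

Now let $z=(x,s,y,\xi)$ be an $(\epsilon,\delta)$-solution at $\theta_i$. Then $\|x-x_i\|\le\delta$. Convexity and $\|x_i\|\le1/4$ give

$$f(z)\ge\varphi(s_i)+(1+\mu s_i)(s-s_i)+\tfrac\mu2\|x_i\|^2-\tfrac\delta4 .$$

It follows that $s-s_i\le\epsilon+\delta/2\le3\epsilon/2$. On the other hand, $z\in\mathbb D$ implies

$$s-s_i\ge-\tfrac\delta4+16\epsilon(1-y_i/a).$$

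Therefore $1-y_i/a\le1/8$. The other entries of $y/a$ are nonnegative and sum to at most $1/8$, so $\|y/a-e_i\|\le1/4$. Finally, the second block of constraints gives

$$\frac{\|(I-\rho U)\xi-By\|}{a}\le\frac{3\delta}a=\tfrac14\sqrt{1-\rho^2}.\qquad∎$$

**Proof of Theorem 3.** Let $t=S+N(k+1)$, and suppose that the first alternative in (7) fails. Then $t<N\kappa/16$. So $t(1-\rho^2)\le N/16$ and $2^{15}t^3/N^2\le8N\kappa^3\le r$, and Theorem 2 applies.

Draw $U$ at random and run the first two stages of the solver once. From the resulting state, run the last stage separately for each of $\theta_1,\dots,\theta_N$. Convert the outputs into pairs as in Lemma 4. This takes at most $t-N$ products. On inputs for which the solver has no guarantee, we stop it at its budget and accept any output.

By Lemmas 3 and 4, the expected fraction of solved indices is at least $\frac78\cdot\frac12=\frac7{16}$. So at least $N/4$ indices are solved with probability at least $\frac7{16}-\frac14>\frac18$.

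Fix the seed, and replace the output of the first stage by a fixed string. What remains is a deterministic procedure as in Theorem 2. A union bound over the $2^M$ strings, followed by averaging over the seed, gives

$$
\tfrac18\le2^M\exp(-2^{-14}rN^2/t)\le2^Me^{-\Gamma},\qquad\Gamma=2^{-15}nN^2/t.\tag{D.3}
$$

By (D.1) and $t<N\kappa/16$, we have $\Gamma\ge\kappa^2>256$. Hence $M\ge\Gamma/\ln2-3\ge\Gamma$, which is the second alternative in (7). ∎

**Proof of Corollary 1.** Let $p=d/2+1/(1+\mu)$, so that $p\ge1$. By Theorem 1, the accuracies $(23\lambda/k)^{1+\mu}$ and $81\cdot83\,\lambda S^{-1/p}$ are achievable whenever they are at most 1.

Conversely, suppose that $\epsilon\le1/512$ is achievable. Theorem 3 with $M=0$ and $N=N_0$ gives $2k\ge T/1088$ or $S\ge N_0T/1088$. In the first case, $\epsilon\ge(2176k)^{-(1+\mu)}$. In the second, $\epsilon\ge S^{-1/p}/(512\cdot1088)$. For $\epsilon>1/512$ the lower bound is trivial, since the minimum in the statement is at most 1. ∎

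**Proof of Corollary 2.** The lower bound is trivial if $\kappa\le16$. Otherwise, give the procedure the hard family and a parameter sequence that contains $\theta_1,\dots,\theta_N$. Let $t-N$ be its worst-case total number of products. If $t<N\kappa/16$, the argument above gives (D.3) with $M=0$, which contradicts $\Gamma>256$. Hence $t-N\ge N(T/544-1)$.

For the upper bound, use the cheaper of two options: $q$ runs of the solver in item 1 of Theorem 1, or the solver in item 2. ∎
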